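\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{stmaryrd}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\SELECT}{\operatorname{SELECT}}
\newcommand{\bound}{\mathrm{bound}}
\newcommand{\Full}{\mathit{Full}}
\newcommand{\Empty}{\mathit{Empty}}
\newcommand{\Diff}{\mathit{Diff}}
\newcommand{\Clash}{\mathit{Clash}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\Imp}{\mathit{Imp}}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket_G}
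\newcommand{\ext}[1]{\mathrm{SPARQL}[#1]}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{On the satisfiability problem \\ for extensions of SPARQL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider SPARQL patterns under set semantics, built with AND, OPT,
UNION, SELECT and bound-constraints. Their satisfiability is decided
by a check on bound variables. We ask which further operators can be
added, with unrestricted nesting, without losing decidability. An
operator may be any function on finite sets of solution mappings; it
need not be monotone, definable in a logic, or even computable. The
check on bound variables extends canonically to such operators. We
prove that if it overlooks a single unsatisfiable pattern, then
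satisfiability is undecidable. For finitely many new operators, each
working on a fixed number of variables and applied globally or per
group, we deduce that satisfiability is either NP-complete or
undecidable. Next we take as operators the generic relational
queries, those that commute with all permutations of the data values.
For triple patterns without literals, we determine all maximal sets of
such queries whose finite subsets keep satisfiability decidable. They
correspond one-to-one to the pairs formed by an order ideal of Young's
lattice without maximal elements and a nonprincipal ultrafilter on the
natural numbers. For first-order queries, they correspond to the
ideals alone.
\end{abstract}

\section{Introduction}

A SPARQL pattern is \emph{satisfiable} if it has an answer on at least
one RDF graph. For the full language this property is undecidable,
because the relational algebra can be translated into it \cite{AG08}.
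Zhang, Van den Bussche and Picalausa \cite{ZVP16} located the boundary
of decidability with respect to six kinds of filter conditions. They
found two maximal decidable fragments, one with equalities and one
with nonequalities. In both, satisfiability is NP-complete, and it is
decided by computing which variables can be bound together. They also
examined several features of SPARQL~1.1, leaving a complete analysis
aside. Zhang, Van den Bussche, Wang and Wang \cite{ZVWW18} went on to
classify fragments formed from constructs of SPARQL~1.1, showing in
particular that AND and MINUS already cause undecidability.

Both studies start from a fixed list of constructs. The question
behind them is open-ended: \emph{what can be added to SPARQL while
satisfiability remains decidable, and how hard is it then?} The
candidates include built-in predicates, aggregates, recursion, ranking,
and user-defined operators of any kind. One would expect many
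decidable languages, with different algorithms and different
complexities. We show that there is only one decision method.

Our starting point is the \emph{core} language with AND, OPT, UNION,
SELECT and bound-constraints, under set semantics. We extend it with
arbitrary \emph{operators}, that is, functions that produce a set of
solution mappings from the results of their subpatterns. All
constructs can be nested freely. The check on bound variables from
\cite{ZVP16} has a canonical generalization to this setting, and a
pattern that fails it is unsatisfiable. We call an extension
\emph{tame} if every pattern that passes the check is satisfiable. Our
results are the following.

\begin{enumerate}
\item
Every extension that is not tame has an undecidable satisfiability
problem (Theorem~\ref{thmrice}). Nothing is assumed about the
operators. Thus one unsatisfiable pattern that passes the check is a
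complete proof of undecidability. The theorem applies more generally
to the question whether a pattern can return a nonempty result with
any given property.
\item
For finitely many operators, each working on a fixed number of
variables and applied globally or per group, satisfiability is either
NP-complete or undecidable (Corollary~\ref{corgap}).
\item
For generic relational queries as operators, and triple patterns
without literals, we give a criterion for tameness that refers only to
the operators, and we list all maximal tame sets
(Theorem~\ref{thmclass}). There is one for each order ideal of Young's
lattice without maximal elements and each nonprincipal ultrafilter on
$\mathbb N$. For first-order queries the ultrafilter is irrelevant.
Equalities and nonequalities belong to the two minimal ideals, the
rows and the columns.
\end{enumerate}

The resulting boundary has some unexpected features. One may add MIN
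to the core, or MAX, but not both. Selecting the groups with at least
two members is harmless together with nonequalities, and undecidable
together with equalities. In the presence of nonequalities one may
test whether a nonempty binary relation has even size, but not whether
it has odd size.

The idea behind the first result is that OPT provides a conditional.
We rewrite a pattern so that it keeps its meaning when a certain
Boolean pattern is true, while each subpattern returns a result of our
choice when that pattern is false. Whether the Boolean pattern can be
made false is undecidable, even though it contains no filters. In
languages without OPT there need not be a gap as in the second result.
For instance, existential positive logic extended with unary negation
has a 2EXPTIME-complete satisfiability problem \cite{tCS13}.

We use several ideas from earlier work. Our Boolean pattern adapts the
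emulation of set difference in \cite[Section~4.3]{ZVP16}, with two
disjoint sets in the data taking the place of two inconsistent
filters, and it rests on the same undecidability theorem \cite{TVZ14}.
The ability of OPT to express difference was studied further by
Kontchakov and Kostylev \cite{KK16}. Kaminski and Kostylev \cite{KK19}
showed that subsumption is undecidable already for patterns without
filters. Switching between two behaviors on an undecidable condition
is the scheme of Rice's theorem \cite{Ric53}. The generalized check is
a best abstract interpretation in the sense of \cite{CC79}; for
programming languages, computability questions about the completeness
of such interpretations are studied in \cite{GLR15}. Finally, the
special role of constant and injective tuples is familiar from
equality constraint languages \cite{BK08}.

Section~\ref{secdef} defines the core and its extensions.
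Section~\ref{secdec} presents the check and its complexity, and
Section~\ref{secund} proves undecidability for all extensions that are
not tame. Section~\ref{secgen} classifies the extensions by generic
queries. Section~\ref{secapp} gives applications, and
Section~\ref{secconcl} concludes.

\section{SPARQL and extensions} \label{secdef}

We use the set-based formalization of \cite{PAG09,ZVP16}, presented so
that new operators are easy to add.

\subsection{Graphs and tables}

The sets $I$ of IRIs, $B$ of blank nodes, $L$ of literals and $V$ of
variables are countably infinite and pairwise disjoint. The elements
of $U=I\cup B\cup L$ are called \emph{values}. A \emph{graph} is a
finite subset of $(I\cup B)\times I\times U$. The middle component of
a triple is its \emph{predicate}.

A \emph{scheme} is a finite set of variables. A \emph{mapping} $\mu$
is a function from a scheme $\dom\mu$ to $U$, and $\varepsilon$ is the
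mapping with empty domain. We write $\mu_1\sim\mu_2$ if $\mu_1$ and
$\mu_2$ agree wherever both are defined. A \emph{table} is a finite
set of mappings, possibly with different domains.

\subsection{Operators and patterns}

An \emph{operator} of arity $k\geq0$ is any function from $k$-tuples
of tables to tables. The \emph{core operators} are the following,
where $?x$ is a variable and $W$ is a scheme:
\begin{align*}
\Omega_1\UNION\Omega_2 &= \Omega_1\cup\Omega_2,\\
\Omega_1\AND\Omega_2 &= \{\mu_1\cup\mu_2\mid
  \mu_1\in\Omega_1,\ \mu_2\in\Omega_2,\ \mu_1\sim\mu_2\},\\
\Omega_1\OPT\Omega_2 &= (\Omega_1\AND\Omega_2)\cup
  \{\mu_1\in\Omega_1\mid
  \mu_1\not\sim\mu_2\text{ for all }\mu_2\in\Omega_2\},\\
\Omega\FILTER\bound(?x) &= \{\mu\in\Omega\mid {?x}\in\dom\mu\},\\
\SELECT_W\Omega &= \{\mu|_{W\cap\dom\mu}\mid\mu\in\Omega\}.
\end{align*}

Let $\cO$ be a set of operators. The \emph{patterns} of $\ext\cO$, and
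their results on a graph $G$, are defined as follows.
\begin{itemize}
\item
Every $t\in(I\cup V)^3$ is a pattern, called a \emph{triple pattern}.
The table $\sem t$ consists of the mappings on the variables of $t$
that turn $t$ into a triple of $G$.
\item
If $f$ is a core operator or belongs to $\cO$, has arity $k$, and
$P_1,\dots,P_k$ are patterns, then $f(P_1,\dots,P_k)$ is a pattern.
Its result is $f(\sem{P_1},\dots,\sem{P_k})$.
\end{itemize}
The members of $\sem P$ are the \emph{answers} of $P$ on $G$, and $P$
is \emph{satisfiable} if it has an answer on some graph. A \emph{core
pattern} is a pattern of $\ext\emptyset$. In the input of a decision
problem, operators are represented by names.

\begin{remark}
We have left literals out of triple patterns, although they may occur
in graphs. Sections \ref{secdec} and~\ref{secund} remain valid without
change if literals are allowed in the third position of a triple
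pattern. Section~\ref{secgen} and the positive results of
Section~\ref{secapp} do use their absence.
\end{remark}

A pattern is \emph{Boolean} if its result on each graph is either
$\{\varepsilon\}$, read as true, or $\emptyset$, read as false. For a
scheme $S$, we write $P\FILTER\bound(S)$ for the successive
application of $\bound(?x)$ for all $?x\in S$. We fix an IRI $d$. For
a nonempty scheme $S$, the pattern $\Full(S)$ is the AND of the triple
patterns $(d,d,?x)$ with $?x\in S$. Moreover,
\[
\Full(\emptyset)=\SELECT_\emptyset(d,d,?x),\qquad
\Empty=\Full(\emptyset)\FILTER\bound(?x).
\]

\subsection{Finitely generated extensions}

A feature of a query language usually gives rise to infinitely many
operators, since it can be used with any variables. We describe this
as follows.

A \emph{primitive} is a function $p$ from $k$-tuples of tables to
tables, where all input and output mappings have their domains within
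one fixed scheme $X$. Renaming $X$ bijectively to a scheme $Y$ gives a
function that we denote by $p_Y$, leaving the bijection implicit. It
yields two operators.
\begin{itemize}
\item
The \emph{global instance} returns
$p_Y(\SELECT_Y\Omega_1,\dots,\SELECT_Y\Omega_k)$.
\item
The \emph{grouped instance} groups its inputs by all variables outside
$Y$. For a mapping $\nu$ with $\dom\nu\cap Y=\emptyset$, let
$\Omega^\nu=\{\lambda\mid\dom\lambda\subseteq Y,\
\nu\cup\lambda\in\Omega\}$. The result is
\[
\{\nu\cup\lambda\mid \Omega_i^\nu\neq\emptyset\text{ for some }i,
\text{ and }\lambda\in p_Y(\Omega_1^\nu,\dots,\Omega_k^\nu)\}.
\]
\end{itemize}
We call $\cO$ \emph{finitely generated} if it is a finite union of
sets, each consisting of all global instances of one primitive or of
all grouped instances of one primitive. An instance is named by giving
its primitive, its mode, and its list of variables.

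\begin{example}
FILTER with any fixed condition, and BIND with any fixed deterministic
expression, are grouped instances of primitives that treat each
mapping separately. An aggregate over a fixed number of variables is
also a grouped instance; any desired list of grouping variables is
obtained by applying SELECT first. Transitive closure of a binary
relation is a global instance, and so is a fixed VALUES table, with
$k=0$.
\qed
\end{example}

\section{Satisfiability: tame extensions} \label{secdec}

\subsection{Checking bound variables}

A table \emph{fits} a family $F$ of schemes if the domain of each of
its mappings belongs to $F$. In particular, the empty table fits every
family. To each pattern $P$ we assign a family $\Delta(P)$, closed
under subsets.
\begin{itemize}
\item
For a triple pattern $t$, the family $\Delta(t)$ consists of all sets
of variables of $t$.
\item
A scheme $S$ belongs to $\Delta(f(P_1,\dots,P_k))$ if there are tables
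$\Omega_i$ fitting $\Delta(P_i)$, for $i=1,\dots,k$, and a mapping
$\mu\in f(\Omega_1,\dots,\Omega_k)$ with $S\subseteq\dom\mu$.
\end{itemize}
So $\Delta$ retains nothing about a subpattern except an upper
estimate of which variables can be bound together. For the core
operators the definition gives
\begin{align*}
\Delta(P_1\UNION P_2)&=\Delta(P_1)\cup\Delta(P_2),\\
\Delta(P_1\AND P_2)&=\{S_1\cup S_2\mid
  S_1\in\Delta(P_1),\ S_2\in\Delta(P_2)\},\\
\Delta(P_1\OPT P_2)&=\Delta(P_1)\cup\Delta(P_1\AND P_2),\\
\Delta(P_1\FILTER\bound(?x))&=\{S\mid S\cup\{?x\}\in\Delta(P_1)\},\\
\Delta(\SELECT_WP_1)&=\{S\in\Delta(P_1)\mid S\subseteq W\}.
\end{align*}
On core patterns without SELECT, $\Delta(P)$ is therefore the closure
under subsets of the family $\Gamma(P)$ of \cite{ZVP16}. The next
lemma is immediate by induction on $P$.

\begin{lemma} \label{lemsound}
For every pattern $P$ and graph $G$, the table $\sem P$ fits
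$\Delta(P)$. In particular, $P$ is unsatisfiable if
$\Delta(P)=\emptyset$.
\end{lemma}

We call $\cO$ \emph{tame} if every $\ext\cO$ pattern $P$ with
$\Delta(P)\neq\emptyset$ is satisfiable. In that case every
$S\in\Delta(P)$ is contained in the domain of an answer of $P$ on some
graph, as one sees by considering $P\FILTER\bound(S)$. Since a pattern
uses finitely many operators, $\cO$ is tame if and only if all its
finite subsets are.

\begin{example} \label{exthree}
Each of the following patterns is unsatisfiable and has nonempty
$\Delta$. Here $c$ and $c'$ are distinct IRIs.
\begin{gather*}
(d,d,?x)\FILTER\neg\bound(?x)\\
(?x,d,?y)\FILTER{?x={?y}}\FILTER{?x\neq{?y}}\\
(d,d,?x)\FILTER{?x=c}\FILTER{?x=c'}
\end{gather*}
So none of the three minimal undecidable kinds of filter conditions in
\cite{ZVP16} gives a tame extension.
\qed
\end{example}

\subsection{Computational complexity}

\begin{theorem} \label{thmnp}
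If $\cO$ is finitely generated and tame, then satisfiability for
$\ext\cO$ is NP-complete.
\end{theorem}

The difficulty lies in the grouped instances. An output might depend
on several input mappings in the same group, and then nested instances
could require certificates of exponential size. We first show that
tameness excludes this.

For a primitive $p$, an argument position $i$ and a scheme
$T\subseteq Y$, let $g_i(T)$ consist of all subsets of domains of
mappings in the tables
\[
p_Y(\emptyset,\dots,\emptyset,\Omega,\emptyset,\dots,\emptyset),
\]
where $\Omega$ stands in position $i$ and ranges over the nonempty
tables whose mappings have their domains within $T$.

\begin{lemma} \label{lemgroup}
Let $\cO$ be tame, and let $f\in\cO$ be the grouped instance of $p_Y$.
Then $S\in\Delta(f(P_1,\dots,P_k))$ if and only if, for some $i$ and
some $T\subseteq Y$,
\[
(S-Y)\cup T\in\Delta(P_i)\quad\text{and}\quad S\cap Y\in g_i(T).
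\]
\end{lemma}
\begin{proof}
For the if direction, take a table $\Omega$ witnessing
$S\cap Y\in g_i(T)$, and any mapping $\nu$ with domain $S-Y$. The
table $\{\nu\cup\lambda\mid\lambda\in\Omega\}$ fits $\Delta(P_i)$.
With this table in position $i$ and empty tables elsewhere, $f$
returns a mapping whose domain contains $S$.

For the only-if direction, note that the stated condition is inherited
by subsets of $S$. So we may assume $S=\dom{\nu\cup\lambda}$, where
each $\Omega_i$ fits $\Delta(P_i)$, some $\Omega_i^\nu$ is nonempty,
and $\lambda\in p_Y(\Omega_1^\nu,\dots,\Omega_k^\nu)$. Let $F_i$ be
the set of domains of the mappings in $\Omega_i^\nu$. Choose distinct
variables $?z_{i,T}\notin Y$ for all $i$ and all $T\in F_i$. Let $Q_i$
be the UNION of the patterns $\Full(T\cup\{?z_{i,T}\})$ for
$T\in F_i$, or $\Empty$ if $F_i$ is empty.

The table $\Omega_i^\nu$ fits $\Delta(Q_i)$, and
$\lambda\in f(\Omega_1^\nu,\dots,\Omega_k^\nu)$. Hence
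$\dom\lambda\in\Delta(f(Q_1,\dots,Q_k))$. By tameness,
$f(Q_1,\dots,Q_k)$ has an answer on some graph whose domain contains
$\dom\lambda$. The group producing that answer is determined by a
mapping with domain $\{?z_{i,T}\}$, for some $i$ and $T\in F_i$. In
this group only input $i$ is nonempty, and all its mappings have
domain $T$. Thus $S\cap Y=\dom\lambda\in g_i(T)$. Finally,
$(S-Y)\cup T=\dom\nu\cup T$ is the domain of a mapping in $\Omega_i$,
so it belongs to $\Delta(P_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmnp}]
Satisfiability is NP-hard already for patterns built with AND, UNION
and bound-constraints \cite[Section~3.2]{ZVP16}. For the upper bound,
by tameness it suffices to verify that $\emptyset\in\Delta(P)$.

For the global instance $f$ of $p_Y$, the definition of $\Delta$ gives
\[
\Delta(f(P_1,\dots,P_k))=
p_Y^\sharp(\Delta(P_1)\cap2^Y,\dots,\Delta(P_k)\cap2^Y),
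\]
where $p_Y^\sharp$ is a monotone function on subset-closed families of
subsets of $Y$. Up to renaming there are finitely many functions
$p_Y^\sharp$ and $g_i$, and each is a finite object. They can be built
into the algorithm, whether or not the primitives are computable.

Call a node of the syntax tree of $P$ \emph{global} if it is labeled
by a global instance. For each global node $v$, the algorithm guesses
subset-closed families $F_{v,1},\dots,F_{v,k}\subseteq2^Y$ and puts
$E_v=p_Y^\sharp(F_{v,1},\dots,F_{v,k})$. To \emph{verify} a scheme $S$
at a node, it proceeds nondeterministically as follows.
\begin{itemize}
\item
At a triple pattern $t$, check that all variables of $S$ occur in $t$.
\item
At UNION, verify $S$ at one child. At AND, guess $S=S_1\cup S_2$ and
verify $S_1$ and $S_2$ at the two children. At OPT, proceed as for AND
or verify $S$ at the left child.
\item
At $\bound(?x)$, verify $S\cup\{?x\}$ at the child. At $\SELECT_W$,
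check that $S\subseteq W$ and verify $S$ at the child.
\item
At a grouped instance, guess $i$ and $T$ with $S\cap Y\in g_i(T)$, and
verify $(S-Y)\cup T$ at child $i$.
\item
At a global node $v$, check that $S\in E_v$.
\end{itemize}
The algorithm verifies $\emptyset$ at the root, and it verifies each
$T\in F_{v,i}$ at child $i$ of each global node $v$. These are
linearly many verifications, and each visits every node at most once.

Suppose they all succeed. By induction on the tree, using
Lemma~\ref{lemgroup} and the monotonicity of $p_Y^\sharp$, every
scheme that can be verified at a node belongs to $\Delta$ of that
node. So $\emptyset\in\Delta(P)$. Conversely, if
$\emptyset\in\Delta(P)$, all verifications can succeed when the
families $\Delta(P_i)\cap2^Y$ are guessed.
\end{proof}

\section{Undecidable extensions} \label{secund}

We now show that no other extensions are decidable. The argument is
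not specific to satisfiability. For a set $\Phi$ of tables, say that a
pattern $P$ \emph{attains} $\Phi$ if $\sem P\in\Phi$ for some graph
$G$. By Lemma~\ref{lemsound}, this requires that some table in $\Phi$
fits $\Delta(P)$.

\begin{theorem} \label{thmrice}
Let $\cO$ be any set of operators and $\Phi$ any set of nonempty
tables. Suppose that some $\ext\cO$ pattern $P$ does not attain
$\Phi$, although some table in $\Phi$ fits $\Delta(P)$. Then it is
undecidable whether a given $\ext\cO$ pattern attains $\Phi$.

In particular, if $\cO$ is not tame, then satisfiability for $\ext\cO$
is undecidable.
\end{theorem}

The second statement is the case where $\Phi$ consists of all nonempty
tables. Together with Theorem~\ref{thmnp} it gives:

\begin{corollary} \label{corgap}
Let $\cO$ be finitely generated. Satisfiability for $\ext\cO$ is
NP-complete if $\cO$ is tame, and undecidable otherwise.
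\end{corollary}

\subsection{An undecidable switch}

A \emph{DA-expression} is built from one binary relation symbol $R$
with union, set difference and relational composition. We write $e(J)$
for the value of $e$ when $R$ is interpreted by the binary relation
$J$. We call $e$ satisfiable if $e(J)\neq\emptyset$ for some finite
$J$.

\begin{theorem}[\cite{TVZ14}] \label{thmda}
It is undecidable whether a given DA-expression is satisfiable.
\end{theorem}

Let $r$, $a$ and $b$ be distinct IRIs, and let
$H=\{(a,a,a),(b,b,b)\}$.

\begin{lemma} \label{lemswitch}
From a DA-expression $e$ one can compute a Boolean core pattern
$\varphi_e$ with the following properties.
\begin{enumerate}
\item
If $e$ is unsatisfiable, then $\varphi_e$ is true on every graph
containing $H$.
\item
If $e$ is satisfiable, then there is a graph $G_e\supseteq H$, with
all predicates in $\{r,a,b\}$, such that $\varphi_e$ is false on $G_e$
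and remains false when triples with predicates outside $\{r,a,b\}$ are
added.
\end{enumerate}
\end{lemma}
\begin{proof}
For a scheme $W$ and a variable $?u\notin W$, define
\begin{align*}
\Clash&=\SELECT_\emptyset\bigl((a,a,?u)\AND(b,b,?u)\bigr),\\
\Diff_W(P_1,P_2)&=\SELECT_W\Bigl(\bigl(P_1\OPT(P_2\AND(a,a,?u))\bigr)
  \AND(b,b,?u)\Bigr).
\end{align*}
Call $G$ \emph{good} if $H\subseteq G$ and $\Clash$ is false on $G$.
On a good graph, the results of $(a,a,?u)$ and $(b,b,?u)$ are nonempty
and disjoint.

If $G$ is good and all answers of $P_1$ and $P_2$ have domain $W$,
then $\Diff_W(P_1,P_2)$ returns $\sem{P_1}-\sem{P_2}$. Indeed, an
answer of both $P_1$ and $P_2$ is extended by the OPT with values for
$?u$, and all these extensions are rejected by the subsequent AND. An
answer of $P_1$ alone is not extended, so it survives the AND and is
restored by the SELECT.

For distinct variables $?x$ and $?y$, define patterns $E_e(?x,?y)$ as
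follows, where $?z$ is a third variable:
\begin{align*}
E_R(?x,?y)&=(?x,r,?y),\\
E_{e_1\cup e_2}(?x,?y)&=E_{e_1}(?x,?y)\UNION E_{e_2}(?x,?y),\\
E_{e_1-e_2}(?x,?y)&=
  \Diff_{\{?x,?y\}}\bigl(E_{e_1}(?x,?y),E_{e_2}(?x,?y)\bigr),\\
E_{e_1\circ e_2}(?x,?y)&=
  \SELECT_{\{?x,?y\}}\bigl(E_{e_1}(?x,?z)\AND E_{e_2}(?z,?y)\bigr).
\end{align*}
By induction, on a good graph $G$ the pattern $E_e(?x,?y)$ returns the
relation $e(J_G)$, where $J_G=\{(v,w)\mid(v,r,w)\in G\}$. Put
\[
\varphi_e=\Clash\UNION
\Diff_\emptyset\bigl((a,a,a),\SELECT_\emptyset E_e(?x,?y)\bigr).
\]
On a graph $G\supseteq H$, this pattern is false if and only if $G$ is
good and $e(J_G)\neq\emptyset$. This proves the first property. For
the second, take a finite $J$ with $e(J)\neq\emptyset$, whose elements
we may assume to be IRIs, and let
$G_e=H\cup\{(v,r,w)\mid(v,w)\in J\}$.
\end{proof}

\subsection{Overriding the result of a pattern}

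A \emph{template} $Q[\cdot]$ is a pattern in which some leaves are
placeholders. We write $Q[\varphi]$ for the pattern obtained by
putting the Boolean pattern $\varphi$ at every placeholder.

We need a way to store chosen values in a graph. Let $s$ be an IRI,
and fix an injection $v\mapsto\hat v$ from $U$ to $I$. For a pattern
$P$ and a finite set $A\subseteq U$, call $G$ \emph{$(P,A)$-prepared}
if
\begin{itemize}
\item every triple pattern of $P$ has an answer on $G$; and
\item for each $v\in A$, the graph $G$ contains $(\hat v,s,v)$ and no
other triple beginning with $\hat v,s$.
\end{itemize}
This property is inherited by subpatterns of $P$ and subsets of $A$.

\begin{lemma} \label{lemoverride}
Let $P$ be a $\ext\cO$ pattern and $\Omega$ a table that fits
$\Delta(P)$. There are a $\ext\cO$ template $P^\Omega[\cdot]$ and a
finite set $A\subseteq U$ such that, for every Boolean pattern
$\varphi$ and every graph $G$:
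\begin{enumerate}
\item if $\varphi$ is true on $G$, then
$\sem{P^\Omega[\varphi]}=\sem P$;
\item if $\varphi$ is false on $G$ and $G$ is $(P,A)$-prepared, then
$\sem{P^\Omega[\varphi]}=\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $P$, for all $\Omega$ simultaneously. The first
step is to construct, for each $S\in\Delta(P)$, a template
$P_S[\cdot]$ and a finite set $A_S$ such that
\begin{itemize}
\item[(a)] if $\varphi$ is true on $G$, then
$\sem{P_S[\varphi]}=\sem P$;
\item[(b)] if $\varphi$ is false on $G$ and $G$ is $(P,A_S)$-prepared,
then $P_S[\varphi]$ has an answer on $G$ whose domain contains $S$.
\end{itemize}
If $P$ is a triple pattern, take $P_S=P$ and $A_S=\emptyset$.
Otherwise $P$ is $f(P_1,\dots,P_k)$. By the definition of $\Delta$,
there are tables $\Omega_i$ fitting $\Delta(P_i)$ such that
$f(\Omega_1,\dots,\Omega_k)$ has a mapping whose domain contains $S$.
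Take
\[
P_S[\cdot]=f(P_1^{\Omega_1}[\cdot],\dots,P_k^{\Omega_k}[\cdot]),
\]
and let $A_S$ be the union of the $k$ sets supplied by induction. In
case (a), $f$ receives exactly the tables $\sem{P_i}$. In case (b), it
receives exactly the tables $\Omega_i$. So (a) and (b) hold, whatever
function $f$ is.

Now let $\mu\in\Omega$ and $S=\dom\mu$, so that $S\in\Delta(P)$. Let
$\Row_\mu$ be the AND of the triple patterns
$(\widehat{\mu(?x)},s,?x)$ for $?x\in S$, and define
\begin{align*}
Q_\mu&=P_S[\varphi]\FILTER\bound(S),\\
Q'_\mu&=\bigl((\SELECT_\emptyset Q_\mu)\OPT(\varphi\AND Q_\mu)\bigr)
  \AND\Row_\mu.
\end{align*}
If $S$ is empty, the conjunct $\Row_\mu$ is omitted. Let
$P^\Omega[\varphi]$ be the UNION of $\varphi\AND P$ and all $Q'_\mu$
for $\mu\in\Omega$. Let $A$ consist of the values occurring in
$\Omega$ and the elements of the sets $A_{\dom\mu}$ for
$\mu\in\Omega$.

Suppose $\varphi$ is true on $G$. Then $\varphi\AND P$ returns
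$\sem P$, so we must show that $\sem{Q'_\mu}\subseteq\sem P$. If
$Q_\mu$ has no answer, neither has $Q'_\mu$. Otherwise the OPT in
$Q'_\mu$ returns $\{\varepsilon\}\OPT\sem{Q_\mu}=\sem{Q_\mu}$. All
these mappings are defined on $S$, and all answers of $\Row_\mu$ have
domain $S$. The final AND can therefore only discard mappings. Using
(a), we obtain
$\sem{Q'_\mu}\subseteq\sem{Q_\mu}\subseteq\sem P$.

Suppose $\varphi$ is false on $G$ and $G$ is $(P,A)$-prepared. Then
$\varphi\AND P$ has no answer. By (b), $Q_\mu$ has an answer, so the
OPT in $Q'_\mu$ returns
$\{\varepsilon\}\OPT\emptyset=\{\varepsilon\}$. Since $G$ is prepared,
it follows that $\sem{Q'_\mu}=\{\mu\}$. The union of these tables is
$\Omega$.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thmrice}]
Fix $P$ as in the statement, and a table $\Omega\in\Phi$ that fits
$\Delta(P)$. Let $M$ be a graph on which every triple pattern of $P$
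has an answer; one is obtained by replacing all variables in these
triple patterns by some IRI. Choose distinct IRIs $r$, $a$, $b$ and
$s$ that do not occur in $M$. Fix $P^\Omega[\cdot]$ and $A$ as in
Lemma~\ref{lemoverride}. For a DA-expression $e$, put
\[
P_e=(a,a,a)\AND(b,b,b)\AND P^\Omega[\varphi_e].
\]
The template is one fixed finite expression, so $P_e$ is computable
from $e$.

Assume $e$ is unsatisfiable, and let $G$ be any graph. If
$H\not\subseteq G$, then $\sem{P_e}$ is empty. If $H\subseteq G$, then
$\varphi_e$ is true on $G$, and $\sem{P_e}=\sem P$. In neither case
does $\sem{P_e}$ belong to $\Phi$.

Assume $e$ is satisfiable, and let
\[
G=M\cup G_e\cup\{(\hat v,s,v)\mid v\in A\}.
\]
The three parts use disjoint sets of predicates. Hence $\varphi_e$ is
false on $G$, and $G$ is $(P,A)$-prepared. As $H\subseteq G$, we get
$\sem{P_e}=\Omega\in\Phi$.

So $P_e$ attains $\Phi$ if and only if $e$ is satisfiable, and
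Theorem~\ref{thmda} applies.
\end{proof}

\section{Extensions by generic queries} \label{secgen}

Tameness is a condition on all patterns of an extension. In this
section we replace it by a condition on the operators themselves, for
operators that are relational queries in the usual sense of database
theory \cite{CH80}. Computability is again not required.

\subsection{Generic queries and shapes}

A \emph{generic query} $q$ maps finite relations $R_1,\dots,R_k$ over
$U$, of fixed arities $m_1,\dots,m_k$, to a finite relation of fixed
arity $m$, and commutes with every permutation of $U$. Such a query
refers to no constants and no order. Its output contains only values
from its input. Arity zero is allowed, and represents a truth value.

Let $\bar x_1,\dots,\bar x_k,\bar y$ be lists of variables of lengths
$m_1,\dots,m_k,m$. No list may contain a repetition, but different
lists may overlap. Where convenient we treat a list as a scheme. The
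corresponding \emph{instance} of $q$ is the operator that forms the
relations
\[
R_i=\{\mu(\bar x_i)\mid\mu\in\Omega_i,\ \bar x_i\subseteq\dom\mu\}
\]
and returns the mappings $\mu$ with domain $\bar y$ such that
$\mu(\bar y)\in q(R_1,\dots,R_k)$. We identify a set $\cQ$ of generic
queries with the set of all their instances. A finite $\cQ$ is
finitely generated, with one primitive for each query and each way in
which its lists can overlap.

For $J\subseteq\{1,\dots,k\}$, call $q$ \emph{$J$-live} if it has a
nonempty output on some input with $R_i=\emptyset$ for all
$i\notin J$. For an instance $f$ as above, and
$J=\{i\mid\bar x_i\in\Delta(P_i)\}$, we have
\begin{equation} \label{eqlive}
\Delta(f(P_1,\dots,P_k))=
\begin{cases}
2^{\bar y}&\text{if $q$ is $J$-live,}\\
\emptyset&\text{otherwise.}
\end{cases}
\end{equation}

The \emph{shape} of a tuple is the integer partition formed by the
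multiplicities of its values. We view it as a Young diagram with one
row for each value. For example, $(c,c',c)$ has shape $(2,1)$. A
constant tuple has a single row as its shape, and a tuple without
repetitions has a single column. The shapes, ordered by inclusion of
diagrams, form Young's lattice. By an \emph{ideal} we mean a nonempty,
downward closed set $\cT$ of shapes that has no maximal element.

A \emph{$\cT$-tuple} is a tuple whose shape is in $\cT$, and a
\emph{$\cT$-mapping} is a mapping whose values form a $\cT$-tuple. The
two closure properties of an ideal have the following meaning. Every
restriction of a $\cT$-mapping is a $\cT$-mapping. Every $\cT$-mapping
$S\to D$ extends to a $\cT$-mapping $S'\to D$, whenever
$S\subseteq S'$ and $|S'|\leq|D|$.

\subsection{The classification}

Let $D\subseteq U$ have $n$ elements. A relation $R\subseteq D^m$ is
\emph{$\cT$-rich} if it is invariant under all permutations of $D$ and
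contains every $\cT$-tuple in $D^m$. A generic query $q$ is
\emph{$(\cT,n)$-faithful} if the following holds for every $J$ such
that $q$ is $J$-live:
\begin{quote}
if $R_i\subseteq D^{m_i}$ is $\cT$-rich for all $i\in J$, and
$R_i=\emptyset$ for all $i\notin J$, then $q(R_1,\dots,R_k)$ is
$\cT$-rich.
\end{quote}
By genericity the choice of $D$ does not matter. Note that the number
of inputs to be inspected is bounded independently of $n$.

For an ideal $\cT$ and a nonprincipal ultrafilter $\cU$ on
$\mathbb N$, let $\cC(\cT,\cU)$ be the set of generic queries $q$ with
\[
\{n\mid q\text{ is $(\cT,n)$-faithful}\}\in\cU.
\]

\begin{theorem} \label{thmclass}
A set of generic queries is tame if and only if it is contained in
some $\cC(\cT,\cU)$. Distinct pairs $(\cT,\cU)$ give incomparable
sets. Hence the sets $\cC(\cT,\cU)$ are exactly the maximal tame sets
of generic queries.
\end{theorem}

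By Corollary~\ref{corgap}, these are also the maximal sets of generic
queries all of whose finite subsets have a decidable satisfiability
problem. A subset of $\mathbb N$ belongs to a nonprincipal ultrafilter
if and only if it is infinite, so for finitely many queries the
criterion is as follows.

\begin{corollary} \label{corfinite}
Let $\cQ$ be a finite set of generic queries. If there is an ideal
$\cT$ such that, for infinitely many $n$, all queries in $\cQ$ are
$(\cT,n)$-faithful, then satisfiability for $\ext\cQ$ is NP-complete.
Otherwise it is undecidable.
\end{corollary}

\subsection{Proof}

We begin with the if direction.

\begin{lemma} \label{lemsuff}
Every set $\cC(\cT,\cU)$ is tame.
\end{lemma}
\begin{proof}
Let $P$ be a pattern using queries from $\cC(\cT,\cU)$. Choose $n$,
larger than the number of variables and IRIs in $P$, such that all
queries used in $P$ are $(\cT,n)$-faithful. Let $D$ be a set of $n$
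IRIs containing those of $P$, and let $G=D^3$. On $G$, a triple
pattern returns all mappings from its variables to $D$. Consequently
the result of every subpattern has its values in $D$ and is invariant
under the permutations of $D$.

We show by induction that, for each subpattern $Q$ and each maximal
$S\in\Delta(Q)$, every $\cT$-mapping $\mu:S\to D$ belongs to $\sem Q$.
For triple patterns this is clear.
\begin{itemize}
\item
If $Q$ is $Q_1\UNION Q_2$, then $S$ is maximal in $\Delta(Q_1)$ or in
$\Delta(Q_2)$.
\item
If $Q$ is $Q_1\AND Q_2$, then $S=S_1\cup S_2$ with $S_i$ maximal in
$\Delta(Q_i)$. By induction $\mu|_{S_i}\in\sem{Q_i}$, so
$\mu\in\sem Q$.
\item
Let $Q$ be $Q_1\OPT Q_2$. If $\Delta(Q_2)\neq\emptyset$, then
$\Delta(Q)=\Delta(Q_1\AND Q_2)$ and the previous case applies.
Otherwise $\Delta(Q)=\Delta(Q_1)$, and $\sem Q=\sem{Q_1}$ by
Lemma~\ref{lemsound}.
\item
If $Q$ is $Q_1\FILTER\bound(?x)$, then $S$ contains $?x$ and is
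maximal in $\Delta(Q_1)$.
\item
If $Q$ is $\SELECT_WQ_1$, then $S=S'\cap W$ with $S'$ maximal in
$\Delta(Q_1)$. Extend $\mu$ to a $\cT$-mapping on $S'$ and apply the
induction hypothesis.
\item
Let $Q$ be $f(Q_1,\dots,Q_k)$ for an instance $f$ of $q$, and let
$J=\{i\mid\bar x_i\in\Delta(Q_i)\}$. By \eqref{eqlive}, $q$ is
$J$-live and $S=\bar y$. For $i\notin J$, the input $R_i$ is empty by
Lemma~\ref{lemsound}. For $i\in J$ it is $\cT$-rich, because every
$\cT$-mapping on $\bar x_i$ extends to a $\cT$-mapping on a maximal
scheme of $\Delta(Q_i)$. By faithfulness the output is $\cT$-rich.
\end{itemize}
The family $\Delta(P)$ is finite. If it is nonempty, it has a maximal
member, so $P$ has an answer on $G$.
\end{proof}

For the only-if direction, fix a tame set $\cQ$ of generic queries. We
extract an ultrafilter and an ideal from the relations that $\ext\cQ$
can define over a bare set.

Call a pattern \emph{uniform} if all its triple patterns have the form
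$(d,d,?x)$ with $?x$ a variable. Its result on $G$ depends only on the
finite set $D=\{v\mid(d,d,v)\in G\}$. An \emph{$m$-ary definition} is
a uniform $\ext\cQ$ pattern $P$ together with a list $\bar x$ of $m$
distinct variables. It defines the relation
\[
P(D)=\{\mu(\bar x)\mid\mu\in\sem P,\ \bar x\subseteq\dom\mu\}
\subseteq D^m.
\]
It is \emph{live} if $\bar x\in\Delta(P)$. Replacing $P$ by
$\SELECT_{\bar x}(P\FILTER\bound(\bar x))$ changes neither the
relation nor liveness, so we assume that all answers have domain
$\bar x$. The variables of a definition can be renamed injectively at
will.

The \emph{type} of a tuple is the equivalence relation on its
positions that records which entries are equal. All operators in use
commute with the permutations of $U$. So whether a tuple of $D^m$
belongs to $P(D)$ depends only on its type and on $|D|$.

For a live definition $P$, let $N_P$ be the set of sizes $|D|$ for
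which $P(D)\neq\emptyset$. Given live definitions $P_1,\dots,P_j$ and
distinct IRIs $c_1,\dots,c_\ell$, the pattern
\[
(\SELECT_\emptyset P_1)\AND\cdots\AND(\SELECT_\emptyset P_j)
\AND(d,d,c_1)\AND\cdots\AND(d,d,c_\ell)
\]
has nonempty $\Delta$. By tameness it is satisfiable, so
$N_{P_1}\cap\dots\cap N_{P_j}$ contains a number that is at least
$\ell$. All finite intersections of sets $N_P$ are therefore infinite,
and we can fix a nonprincipal ultrafilter $\cU$ containing every
$N_P$. From now on, ``almost all $n$'' means all $n$ in some member of
$\cU$.

There are finitely many types of each arity. So for each definition
$P$ there is a unique set $\tau(P)$ of types such that, for almost all
$n$ and $|D|=n$, the relation $P(D)$ consists of the tuples with type
in $\tau(P)$. If $P$ is live, then $\tau(P)\neq\emptyset$. The
definition $\Full(\bar x)$ is live. The AND of two live definitions on
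the same list is live, and it defines the intersection. Hence, among
the sets $\tau(P)$ for live $m$-ary $P$, there is a least one, $T_m$,
and it is nonempty. Fix a live definition $K_m$ with $\tau(K_m)=T_m$.

\begin{lemma} \label{lemideal}
There is an ideal $\cT$ such that, for each $m$, the set $T_m$
consists of the types of the $\cT$-tuples of length $m$.
\end{lemma}
\begin{proof}
Permuting the list of a live definition gives a live definition. So
$T_m$ is invariant under permutations of the positions, and membership
in $T_m$ depends only on the shape. Let $\cT$ be the set of shapes
arising from all the $T_m$.

Adding the conjunct $(d,d,?x_{m+1})$ to $K_m$, with $?x_{m+1}$ new,
gives a live $(m+1)$-ary definition. By the minimality of $T_{m+1}$,
every type in $T_{m+1}$ restricts to a type in $T_m$. Thus $\cT$ is
downward closed. Projecting away the last variable of $K_{m+1}$ gives
a live $m$-ary definition. By the minimality of $T_m$, every type in
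$T_m$ extends to a type in $T_{m+1}$. Thus $\cT$ has no maximal
element.
\end{proof}

To test a query on all $\cT$-rich inputs, we must be able to define
them. Here OPT is used once more: a tuple outside $T_m$ makes negation
available.

\begin{lemma} \label{lemdefine}
For every set $\Theta\supseteq T_m$ of $m$-ary types there is a live
definition $P$ with $\tau(P)=\Theta$.
\end{lemma}
\begin{proof}
If $T_m$ contains all $m$-ary types, take $K_m$. Assume it does not.
Write $K(\bar z)$ for $K_m$ renamed to the list $\bar z$. Consider any
$D$ with $|D|\geq m$ for which $T=K_m(D)$ consists of the tuples with
type in $T_m$; this covers almost all sizes. Then
$\emptyset\neq T\neq D^m$. The patterns constructed below do not
depend on $D$.

We use first-order formulas without equality whose atoms have the form
$T(\bar z)$, with $\bar z$ a list of distinct variables. Equality of
$y$ and $y'$ is expressed on $(D,T)$ by the formula
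\[
\bigwedge_{i=1}^m\forall\bar z\,
\bigl(T(z_1,\dots,z_{i-1},y,z_{i+1},\dots,z_m)\leftrightarrow
      T(z_1,\dots,z_{i-1},y',z_{i+1},\dots,z_m)\bigr).
\]
Equal values clearly satisfy it. For the converse, since
$\emptyset\neq T\neq D^m$, some tuple in $T$ differs in just one
position from some tuple outside $T$. A permutation of $D$ takes the
two values in that position to any given pair of distinct values, and
it preserves $T$. So distinct values violate the formula. It follows
that some formula $\theta(\bar x)$ says that the type of $\bar x$ is
in $\Theta$.

Fix the list $\bar x$. For each formula $\psi$, and each scheme $Z$
containing $\bar x$ and the free variables of $\psi$, we construct a
uniform pattern $P_{\psi,Z}$. All its answers have domain $Z$, and
\begin{quote}
for every $\mu:Z\to D$ with $\mu(\bar x)\notin T$, the mapping $\mu$
is an answer of $P_{\psi,Z}$ if and only if it satisfies $\psi$.
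\end{quote}
For an atom $T(\bar z)$, take $K(\bar z)\AND\Full(Z)$. Conjunction is
translated by AND. For $\exists z\,\psi$, rename $z$ so that
$z\notin Z$, and take $\SELECT_ZP_{\psi,Z\cup\{z\}}$. For negation,
let $\bar w$ be a list of $m$ distinct variables outside $Z$, and put
\begin{align*}
\Imp&=\bigl(\Full(\bar w)\OPT(K(\bar w)\AND K(\bar x))\bigr)
  \AND\Full(\bar x),\\
P_{\neg\psi,Z}&=\SELECT_Z\Bigl(
  \bigl(\Full(Z)\OPT(P_{\psi,Z}\AND K(\bar w))\bigr)\AND\Imp\Bigr).
\end{align*}
The answers of $\Imp$ are the assignments to $\bar w$ and $\bar x$
that satisfy $T(\bar w)\to T(\bar x)$. So when $\mu(\bar x)\notin T$,
the pattern $\Imp$ admits exactly the values for $\bar w$ in $D^m-T$,
and such values exist. If $\mu$ is an answer of $P_{\psi,Z}$, the OPT
in the second line extends it with the values for $\bar w$ in $T$, and
all these extensions are rejected by $\Imp$. Otherwise $\mu$ is not
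extended, and it joins with $\Imp$. This proves the required property.

Finally, take $P=K(\bar x)\UNION P_{\theta,\bar x}$. It is live
because $K(\bar x)$ is. It returns all tuples of $T$, and outside $T$
it returns exactly those with type in $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmclass}]
The if direction is Lemma~\ref{lemsuff}. For the converse we show that
$\cQ\subseteq\cC(\cT,\cU)$, with $\cT$ and $\cU$ as constructed above.
Let $q\in\cQ$ be $J$-live, and choose a set of types
$\Theta_i\supseteq T_{m_i}$ for each $i\in J$. Apply an instance of
$q$ to the definitions given by Lemma~\ref{lemdefine} in the positions
$i\in J$, and to $\Empty$ in the other positions. By \eqref{eqlive} we
obtain a live definition, so its set of types contains $T_m$. Thus,
for almost all $n$, the output of $q$ on the input described by $J$
and the $\Theta_i$ is $\cT$-rich. There are finitely many choices of
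$J$ and the $\Theta_i$, and they describe all inputs in the definition
of faithfulness. Hence $q\in\cC(\cT,\cU)$.

It remains to prove incomparability. Suppose that
$\cC(\cT,\cU)\subseteq\cC(\cT',\cU')$, for arbitrary pairs $(\cT,\cU)$
and $(\cT',\cU')$. We use three kinds of queries with one argument.
Each is $\{1\}$-live, is not $\emptyset$-live, and belongs to
$\cC(\cT,\cU)$.
\begin{enumerate}
\item
For each $m$, the query that selects the $\cT$-tuples of an $m$-ary
relation. Its output on $D^m$ must be $\cT'$-rich for arbitrarily
large $D$. Hence $\cT'\subseteq\cT$.
\item
For each shape in $\cT$, the test whether a relation contains a tuple
of that shape. It must succeed on the relation consisting of all
$\cT'$-tuples of the appropriate length over some $D$. Hence
$\cT\subseteq\cT'$.
\item
For each $N\in\cU$, the test whether a unary relation is nonempty and
has its size in $N$. The only rich unary relation is $D$. So, for any
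ideal and any $n\geq1$, this test is faithful exactly when $n\in N$.
Hence $N\in\cU'$.
\end{enumerate}
We conclude that $\cT=\cT'$ and $\cU\subseteq\cU'$, and therefore
$\cU=\cU'$.
\end{proof}

\subsection{First-order queries}

A \emph{first-order query} is a generic query definable in first-order
logic with equality, without constants, and with variables ranging
over the values in the input.

\begin{corollary} \label{corfo}
The maximal tame sets of first-order queries correspond one-to-one to
the ideals. Their number is countably infinite.
\end{corollary}
\begin{proof}
On inputs described by fixed sets of types, a first-order query
amounts to a formula in the language of equality. The types in its
output are therefore the same for all sufficiently large $n$. So the
first-order part of $\cC(\cT,\cU)$ does not depend on $\cU$. Distinct
ideals give incomparable first-order parts, because the first two
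kinds of queries in the preceding proof are first-order.

An ideal is determined by the minimal shapes outside it. These form an
antichain, which is finite by Higman's lemma \cite{Hig52}. So there
are countably many ideals. There are infinitely many, since for each
$j\geq1$ the shapes with at most $j$ rows form one.
\end{proof}

\begin{remark}
This explains why only two maximal fragments appear in \cite{ZVP16}.
Consider a selection, which keeps the tuples whose type lies in a
given nonempty set. For large $n$, it is $(\cT,n)$-faithful exactly
when it keeps all $\cT$-tuples of its arity. So for selections alone,
only the minimal ideals matter. Every ideal is infinite, and hence
contains all single rows or all single columns. These two minimal
ideals admit equalities and nonequalities, respectively. The other
ideals become relevant once an operator looks at several tuples
together.
\end{remark}

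\section{Applications} \label{secapp}

\subsection{Counting, recursion and aggregates}

For the first two examples we use Corollary~\ref{corfinite}. Let
$\sigma_=$ and $\sigma_{\neq}$ select, from a binary relation, the
pairs with equal and with distinct entries. For $n\geq2$, the first is
faithful only for the ideal of rows, and the second only for the ideal
of columns.

\paragraph{Thresholds and transitive closure}
Let $h$ map a binary relation to the set of values that have at least
two successors. This is grouping followed by a lower bound on a count.
For $n\geq3$, the query $h$ is faithful for every ideal that contains
the shape $(1,1)$. It is not faithful for the rows, since it returns
nothing on the diagonal. Transitive closure, denoted by $\mathrm{tc}$,
is faithful for every ideal. Hence satisfiability is NP-complete for
$\ext{\{\sigma_{\neq},h,\mathrm{tc}\}}$ and undecidable for
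$\ext{\{\sigma_=,h\}}$.

Now let $\sigma_3$ select the triples with at most two distinct
entries. Both $\sigma_3$ and $h$ are faithful, for $n\geq3$, for the
ideal of shapes with at most two rows. So satisfiability for
$\ext{\{\sigma_3,h\}}$ is NP-complete. This extension is covered
neither by the rows nor by the columns.

\paragraph{Parity}
Let $\mathit{even}$ and $\mathit{odd}$ test whether a binary relation
is nonempty and has even, respectively odd, size. For the columns, the
rich binary relations have sizes $n(n-1)$ and $n^2$. Taking $n$ even,
we see that satisfiability for
$\ext{\{\sigma_{\neq},\mathit{even}\}}$ is NP-complete. Since $n(n-1)$
is never odd, it is undecidable for
$\ext{\{\sigma_{\neq},\mathit{odd}\}}$. On its own, $\mathit{odd}$ is
tame: use the ideal of all shapes and odd $n$. In particular, tame
operators need not be monotone.

\paragraph{MIN and MAX}
Fix a linear order on $U$. Let $\mathrm{MIN}_{?x}$ be the grouped
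operator that keeps, in each group, the mapping with the least value
for $?x$, discarding mappings in which $?x$ is unbound. Define
$\mathrm{MAX}_{?x}$ dually. These operators are not generic, but
Corollary~\ref{corgap} applies to them.

The MIN operators form a tame set. They have the same effect on
$\Delta$ as bound-constraints. Take $G=D^3$ as in the proof of
Lemma~\ref{lemsuff}, and let $c$ be the least element of $D$. The
induction in that proof goes through with the mappings that are
constantly $c$ in place of the $\cT$-mappings, since such a mapping is
always least in its group. The MAX operators are tame by the dual
argument. However, for distinct IRIs $c_1$ and $c_2$, the pattern
\[
(d,d,c_1)\AND(d,d,c_2)\AND
\mathrm{MIN}_{?x}(d,d,?x)\AND\mathrm{MAX}_{?x}(d,d,?x)
\]
is unsatisfiable and has nonempty $\Delta$. So satisfiability is
NP-complete for the core with either aggregate, and undecidable with
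both.

\subsection{Other properties of results}

Theorem~\ref{thmrice} is informative even for the core, where
satisfiability is decidable. For example, for distinct $c_1$ and
$c_2$, the pattern
\[
(d,d,c_1)\AND(d,d,c_2)\AND(d,d,?x)
\]
never has exactly one answer, although tables with one mapping fit its
family $\Delta$. Hence it is undecidable whether a given core pattern
has exactly one answer on some graph.

\subsection{Integrity constraints}

One may also ask whether a pattern has an answer on some graph in a
given class $\cG$. Call $\cG$ \emph{open} if there is an infinite set
of IRIs such that $\cG$ is closed under adding triples with predicates
from that set. This holds when $\cG$ is defined by constraints that
inspect only the triples of finitely many predicates.

\begin{proposition}
Let $\cG$ be open. Suppose that a $\ext\cO$ pattern $P$ with
$\Delta(P)\neq\emptyset$ has no answer on any graph in $\cG$, and that
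all its triple patterns have answers on one graph $M\in\cG$. Then
satisfiability of $\ext\cO$ patterns over $\cG$ is undecidable.
\end{proposition}
\begin{proof}
Follow the proof of Theorem~\ref{thmrice}, with $\Phi$ the set of
nonempty tables and with the given $M$. Choose $r$, $a$, $b$ and $s$
from the infinite set that witnesses openness. If $e$ is satisfiable,
the graph constructed there belongs to $\cG$. If $e$ is unsatisfiable,
then $\sem{P_e}$ is $\emptyset$ or $\sem P$ on every graph, and so it
is empty on all of $\cG$.
\end{proof}

For instance, take $P=(?x,p,c_1)\AND(?x,p,c_2)$ and
$M=\{(c_1,p,c_1),(c_2,p,c_2)\}$, for IRIs $p$ and $c_1\neq c_2$.
Satisfiability of core patterns becomes undecidable under the single
constraint that every subject has at most one $p$-value. Reading $p$
as class membership, the same holds under the single constraint that
the classes $c_1$ and $c_2$ are disjoint.

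\section{Conclusion} \label{secconcl}

The check on bound variables was introduced in \cite{ZVP16} for two
particular fragments. We have seen that, under set semantics, its
canonical generalization is correct for every extension of the core by
operators in which satisfiability is decidable at all. For finitely
generated extensions, the problem is then NP-complete. For generic
queries, Young's lattice and the ultrafilters on $\mathbb N$ account
for all maximal possibilities.

For language design, this means that a decidable language containing
operators that are not tame must restrict the core or the way in which
patterns are nested. The well-designed patterns
\cite{PAG09,ZVP16} are an example of such a restriction.

Some questions remain open. Lemma~\ref{lemoverride} relies on the
elimination of duplicates, so our results do not cover operators that
observe multiplicities under bag semantics. The proof also uses UNION,
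SELECT and bound-constraints, and we do not know how far the core can
be reduced. Finally, Corollary~\ref{corgap} applies to operators that
use constants or an order, but Theorem~\ref{thmclass} does not. It
would be interesting to describe the maximal tame sets in those
settings too.

\begin{thebibliography}{ZVWW18}

\bibitem[AG08]{AG08}
R.~Angles and C.~Gutierrez.
\newblock The expressive power of {SPARQL}.
\newblock In {\em Proceedings 7th International Semantic Web
Conference}, pages 114--129. Springer, 2008.

\bibitem[BK08]{BK08}
M.~Bodirsky and J.~K\'ara.
\newblock The complexity of equality constraint languages.
\newblock {\em Theory of Computing Systems}, 43(2):136--158, 2008.

\bibitem[CC79]{CC79}
P.~Cousot and R.~Cousot.
\newblock Systematic design of program analysis frameworks.
\newblock In {\em Proceedings 6th ACM Symposium on Principles of
Programming Languages}, pages 269--282, 1979.

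\bibitem[CH80]{CH80}
A.K. Chandra and D.~Harel.
\newblock Computable queries for relational data bases.
\newblock {\em Journal of Computer and System Sciences},
21(2):156--178, 1980.

\bibitem[GLR15]{GLR15}
R.~Giacobazzi, F.~Logozzo, and F.~Ranzato.
\newblock Analyzing program analyses.
\newblock In {\em Proceedings 42nd ACM Symposium on Principles of
Programming Languages}, 2015.

\bibitem[Hig52]{Hig52}
G.~Higman.
\newblock Ordering by divisibility in abstract algebras.
\newblock {\em Proceedings of the London Mathematical Society (3)},
2:326--336, 1952.

\bibitem[KK16]{KK16}
R.~Kontchakov and E.V. Kostylev.
\newblock On expressibility of non-monotone operators in {SPARQL}.
\newblock In {\em Proceedings 15th International Conference on
Principles of Knowledge Representation and Reasoning}, 2016.

\bibitem[KK19]{KK19}
M.~Kaminski and E.V. Kostylev.
\newblock Subsumption of weakly well-designed {SPARQL} patterns is
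undecidable.
\newblock arXiv:1901.09353, 2019.

\bibitem[PAG09]{PAG09}
J.~P\'erez, M.~Arenas, and C.~Gutierrez.
\newblock Semantics and complexity of {SPARQL}.
\newblock {\em ACM Transactions on Database Systems},
34(3):article 16, 2009.

\bibitem[Ric53]{Ric53}
H.G. Rice.
\newblock Classes of recursively enumerable sets and their decision
problems.
\newblock {\em Transactions of the American Mathematical Society},
74:358--366, 1953.

\bibitem[tCS13]{tCS13}
B.~ten Cate and L.~Segoufin.
\newblock Unary negation.
\newblock {\em Logical Methods in Computer Science}, 9(3), 2013.

\bibitem[TVZ14]{TVZ14}
T.~Tan, J.~Van~den Bussche, and X.~Zhang.
\newblock Undecidability of satisfiability in the algebra of finite
binary relations with union, composition, and difference.
\newblock arXiv:1406.0349, 2014.

\bibitem[ZVP16]{ZVP16}
X.~Zhang, J.~Van~den Bussche, and F.~Picalausa.
\newblock On the satisfiability problem for {SPARQL} patterns.
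\newblock {\em Journal of Artificial Intelligence Research},
56:403--428, 2016. Also arXiv:1406.1404.

\bibitem[ZVWW18]{ZVWW18}
X.~Zhang, J.~Van~den Bussche, K.~Wang, and Z.~Wang.
\newblock On the satisfiability problem of patterns in {SPARQL} 1.1.
\newblock In {\em Proceedings 32nd AAAI Conference on Artificial
Intelligence}, 2018.

\end{thebibliography}

\end{document}
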